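# On the Price of Incentive-Compatible Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eliaz and Spiegler (2022) showed that penalized regression can induce an agent to lie about his covariates, although it only aims to serve him. We study the best accuracy attainable by *any* procedure that removes this incentive. There are $K$ binary covariates and $n$ observations with noise variance $\sigma^2$. At most $k$ covariates matter, and truth-telling must be optimal under every prior according to which at most $s\ge k$ matter. We construct an exactly incentive-compatible procedure with mean squared error of order $s^2 4^k\sigma^2\log K/n$, even when $K$ far exceeds $n$. This order is optimal when $s\ge 2k$ and $s^24^k$ is polynomially smaller than $K$. The factor $4^k$ is also unavoidable when $s=k$. Thus, truthful prediction can be logarithmic in the number of irrelevant variables, but its cost is exponential in the number of relevant ones.

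## 1 Introduction

Automated systems often choose an action for a user by applying an estimated model to characteristics that the user reports. When there are many characteristics, such systems rely on variable selection. If only $k$ out of $K$ variables matter, selection reduces the prediction error from order $K/n$ to order $k\log K/n$. This is what makes prediction possible with fewer observations than variables.

Eliaz and Spiegler (2022) found that this practice has a strategic side effect. Excluded variables bias the prediction, and a user may wish to offset the bias by misreporting an included variable. In their model, penalized regression is incentive-compatible when the user is sure that at most one variable matters. It ceases to be so once he allows for two. They take the procedure as given, which leaves open whether the fault lies with penalized regression or with variable selection itself.

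This paper asks: *how much of the statistical benefit of sparsity survives when the procedure must make truth-telling optimal?* We allow all procedures, including randomized ones and ones that are nonlinear in the report. Truth-telling must be exactly optimal, at the given sample size, for every prior under which at most $s$ variables matter. Accuracy is evaluated when at most $k\le s$ variables actually matter.

Our main result is that, over a broad range of parameters, the smallest worst-case error has order

$$s^2\,4^k\,\frac{\sigma^2\log K}{n}.$$

The factor $\log K$ says that variable selection and exact incentive compatibility can coexist, even with far fewer observations than variables. The factor $4^k$ says that they coexist only in very sparse models. With an orthogonal sample design, once $\log_4K$ variables may matter, no incentive-compatible procedure improves on the worst-case error of OLS by more than a constant factor. This holds even when both parties agree on the sparsity of the model.

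Both conclusions come from one mechanism. An agent may believe in several effects that are too small to detect. Together, they shift his perceived ideal action by an amount $\Delta$ of order $s\sigma\sqrt{\log K/n}$, in either direction. The statistician therefore faces what amounts to a *biased* agent, and must treat two types nearly alike if their ideal actions are within $2\Delta$ of each other. These constraints form chains. Since $k$ binary variables generate $2^k$ ideal actions, a chain can have length of order $2^k\Delta$, and pooling it costs order $4^k\Delta^2$. We show that every incentive-compatible procedure bears the cost of pooling these chains, at each sparse value of the true coefficients. We then build a procedure that pools them and is exactly incentive-compatible.

Three further results identify what drives the answer. If the action must be linear in the report, as in any regression, the price is super-exponential. If covariates are continuous, the benefit of sparsity disappears with two relevant variables. If the agent can only "delete cookies", the price is polynomial.

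## 2 Related literature

The model and the notion of incentive compatibility are due to Eliaz and Spiegler (2019, 2022). The first paper treats a single covariate. The second identifies the role of cumulative omitted-variable bias, on which our lower bound builds. It lists continuous covariates, general samples and the case $K>n$ as open problems. Caner and Eliaz (2024) give conditions on the tuning parameter under which LASSO and related estimators are *asymptotically* incentive-compatible in high dimensions. These papers examine particular estimators. We optimize over all procedures and impose the constraint in finite samples.

A second literature assumes that the parties' objectives differ. In Dekel et al. (2010) and Chen et al. (2018), agents supply training labels and want the fitted function to favor them. In Hardt et al. (2016) and Frankel and Kartik (2022), they alter their features to raise a score. Kaur et al. (2026) study feature selection as a defense against gaming. In our setting the objectives coincide. Even so, the solution resembles the partitions of Crawford and Sobel (1982). It also uses the variance of the action as an incentive instrument, as in Goltsman et al. (2009) and Kováč and Mylovanov (2009).

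A third literature concerns the limits of sparse estimation. Collier et al. (2017) find the minimax rate for estimating the sum of a sparse vector's entries. Jung et al. (2011) and Derumigny and Schmidt-Hieber (2023) show that sparse estimators with little or no bias have large variance. We use the likelihood-ratio calculations of this literature. Its conclusions do not apply directly, because incentive compatibility permits large biases.

Our construction also borrows several devices. Its inclusion-exclusion weights come from the anchored decomposition of multivariate functions (Kuo et al. (2010)). Artificial covariates that mimic irrelevant ones are familiar from knockoff methods (Candès et al. (2018)). Babaioff et al. (2015) use rare, large corrections to obtain exact truthfulness in expectation.

## 3 A Model

An *agent* privately knows his type $x\in X=\{-1,1\}^K$. His ideal action is

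$$\beta\cdot x=\beta_0+\sum_{j=1}^K\beta_jx_j,$$

and his loss from an action $a\in\mathbb R$ is $(a-\beta\cdot x)^2$. Let $\Theta_k$ be the set of $\beta\in\mathbb R^{K+1}$ for which at most $k$ of $\beta_1,\dots,\beta_K$ are non-zero.

A *statistician* privately observes $(x^i,y^i)_{i=1}^n$, where $y^i=\beta\cdot x^i+\varepsilon^i$. The noise terms are i.i.d. $N(0,\sigma^2)$ and independent of the $x^i$, and $\sigma>0$ is known. Let $D$ be the matrix with rows $(1,x^i)$, and write

$$\nu=\sigma/\sqrt n .$$

We consider two sample designs.

*Orthogonal design.* The matrix $D$ is fixed and $D^\top D=nI$. Up to recoding $\{0,1\}$ as $\{-1,1\}$, this includes the uniform sample of Eliaz and Spiegler (2022).

*Random design.* The $x^i$ are independent and uniform on $X$. Here $n$ may be much smaller than $K$.

A *procedure* assigns to each report $r\in X$ an action $a(r)$, which is a measurable function of the sample and of the statistician's own randomization. We require finite second moments under the coefficients being considered. Type $x$'s expected loss from reporting $r$ is

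$$L_\beta(r,x)=\mathbb E_\beta\,(a(r)-\beta\cdot x)^2 .$$

Throughout, $K\ge48$, $n$ is even, $s\ge2$ and $1\le k\le s\le K$. The letters $c,C$ denote positive universal constants that may change between appearances. Norms are Euclidean, and $e_j$ is the $j$-th unit vector.

### 3.1 Incentive Compatibility

**Definition 1** *A procedure is **$s$-incentive-compatible** ($s$-IC) if $L_\beta(x,x)\le L_\beta(r,x)$ for all $x,r\in X$ and all $\beta\in\Theta_s$.*

Equivalently, truth-telling is optimal under every prior concentrated on $\Theta_s$. By the revelation principle, the definition covers any mechanism in which each type has a message that is optimal under all these priors.

### 3.2 Accuracy

The average and the largest loss under truthful reporting are

$$R(\beta)=2^{-K}\sum_{x}L_\beta(x,x),\qquad \bar R(\beta)=\max_xL_\beta(x,x).$$

**Definition 2** *The **incentive-compatible minimax risk** is*

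$$R^*(k,s)=\inf_{s\text{-IC procedures}}\ \ \sup_{\beta\in\Theta_k,\ \|\beta\|\le K\sigma}R(\beta).$$

The bound on $\|\beta\|$ is needed only because a random design is degenerate with positive probability. It can be dropped under the orthogonal design, and it never restricts the agent's beliefs.

*Discussion: Why two levels of sparsity?*

The number $k$ describes the environments in which the statistician wants to be accurate. The number $s$ describes the beliefs that the procedure must withstand. When $s=k$, the parties agree on how sparse the model is. When $s>k$, the statistician also guards against users who suspect that a few more variables matter.

## 4 Analysis

### 4.1 Preliminary Observations

Our lower bounds use only the following standard implication of incentive compatibility.

**Lemma 1** *If a procedure is $s$-IC, $\beta\in\Theta_s$ and $\beta\cdot x>\beta\cdot x'$, then $\mathbb E_\beta a(x)\ge\mathbb E_\beta a(x')$.*

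**Proof.** Adding the incentive constraints between $x$ and $x'$ gives $(\beta\cdot x-\beta\cdot x')(\mathbb E_\beta a(x)-\mathbb E_\beta a(x'))\ge0$. ■

For $\Delta>0$, define

$$U_\Delta(\beta)=\bigcup_{x\in X}(\beta\cdot x-\Delta,\ \beta\cdot x+\Delta).$$

Two types belong to the same *$\Delta$-cluster* if their ideal actions lie in the same connected component of this set. Equivalently, they are linked by a chain of types whose consecutive ideal actions differ by less than $2\Delta$.

We use two measures of the cost of pooling clusters. Let $Q_\Delta(\beta)$ be the minimum of $2^{-K}\sum_x(\beta\cdot x-g(x))^2$ over functions $g$ that are constant on clusters. Let $W_\Delta(\beta)$ be half the largest difference between two ideal actions in one cluster. The longest component of $U_\Delta(\beta)$ has half-length $W_\Delta(\beta)+\Delta$. Since a vector in $\Theta_k$ generates at most $2^k$ ideal actions,

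$$W_\Delta(\beta)+\Delta\le2^k\Delta\qquad\text{for }\beta\in\Theta_k.\tag{1}$$

### 4.2 Two Benchmarks

Both benchmarks refer to the orthogonal design.

*Benchmark I: Verifiable characteristics.* Without incentive constraints, the minimax value of $R$ over $\Theta_k$ has order $\nu^2k\log(eK/k)$ (see Raskutti et al. (2011)). The minimax value of $\bar R$ has order $\nu^2k^2\log(1+K/k^2)$ (Collier et al. (2017)). Both are polynomial in $k$.

*Benchmark II: OLS.* The OLS prediction is unbiased and has the same variance at every report. It is therefore $s$-IC for every $s$, as in Eliaz and Spiegler (2022, Proposition 1). Its loss is $(K+1)\nu^2$ for every type and every $\beta$.

### 4.3 Failure of Separation

Our first result says that no incentive-compatible procedure does substantially better than pooling each cluster. It holds at every $\beta\in\Theta_k$, so it cannot be evaded by tailoring the procedure to particular coefficients.

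**Proposition 1** *Let $t$ be an integer with $1\le t\le s-k$, and let $\lambda\ge1$ satisfy $4t^24^ke^\lambda\le K$. Under the random design, assume $n\ge t^2\lambda^2$. Put $\Delta=t\nu\sqrt\lambda$. Then every $s$-IC procedure satisfies, for every $\beta\in\Theta_k$,*

$$R(\beta)\ge\frac{Q_\Delta(\beta)}{289},\qquad \bar R(\beta)\ge\frac{W_\Delta(\beta)^2}{289}.$$

To see the idea, consider an agent who accepts $\beta$ but thinks that $t$ other characteristics of his, he does not know which, each raise his ideal action by $\nu\sqrt\lambda$. Consider another who thinks that they lower it. The two beliefs imply nearly the same distribution of samples. Yet they reverse the ranking of types whose ideal actions under $\beta$ are within $2\Delta$ and whose other characteristics are opposite. By Lemma 1, such types must receive nearly the same expected action. The proof shows that the approximation is good enough to be summed along a whole cluster.

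### 4.4 An Incentive-Compatible Selection Procedure

Our second result is a converse. Pooling clusters at a comparable scale suffices for exact incentive compatibility.

**Proposition 2** *There are universal constants $C_0,C,c$ with the following property. Put $\Delta=C_0s\nu\sqrt{\log K}$. Under the random design, assume $n\ge Cs\log K$. Then there is an $s$-IC procedure such that, for every $\beta\in\Theta_s$,*

$$\bar R(\beta)\le\big(W_\Delta(\beta)+\Delta\big)^2+\nu^2+\|\beta\|^2e^{-cn}.$$

*The last term is absent under the orthogonal design.*

The procedure does not depend on $k$. If distinct ideal actions are at least $2\Delta$ apart, then $W_\Delta(\beta)=0$ and the leading term has order $s^2\nu^2\log K$. The exponential cost arises only when clusters are long.

The procedure splits the sample in two. With the first part, the statistician selects variables, estimates the clusters, and writes a *menu* with one lottery for each cluster. The variances of the lotteries are set so that any agent whose ideal action is near a cluster prefers that cluster's lottery.

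Assigning the reported type to its estimated cluster would be almost incentive-compatible. It fails to be exactly so because a relevant variable may have been omitted. No lottery over small models avoids omissions with certainty. A *signed* lottery can. For $B\subseteq\{1,\dots,K\}$ with $|B|\le d$, define

$$\mu_B=\sum_{A:\ B\subseteq A\subseteq\{1,\dots,K\},\ |A|\le d}(-1)^{|A\setminus B|}.$$

**Lemma 2** *Suppose that $|S|\le d$ and $F(B)=F(B\cap S)$ whenever $|B|\le d$. Then $\sum_B\mu_BF(B)=F(S)$. Moreover, $\sum_B|\mu_B|\le(2K+1)^d$.*

Thus, averaging over small regressions with the weights $\mu_B$ reproduces, in expectation, a regression on the unknown correct variables. The statistician applies this average, on the second part of the sample, to the first two moments of the menu item that each regression recommends. The weights are large. However, the boundaries between items lie in the gaps between clusters, so all the regressions nearly always recommend the same item, and then the weights have no effect.

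### 4.5 The Price of Incentive Compatibility

Combining the two propositions gives our main result.

**Theorem 1** *Let $H=(s-k+1)^24^k$. Under the random design, assume $n\ge C(s\log K)^2$. Then*

$$c\,\nu^2H\log\Big(1+\frac KH\Big)\ \le\ R^*(k,s)\ \le\ C\,\nu^2s^24^k\log K .$$

*For the upper bound, $n\ge Cs\log K$ suffices. Under the orthogonal design, we also have $R^*(k,s)\le(K+1)\nu^2$. The same bounds hold if $R$ is replaced by $\bar R$ in Definition 2.*

The lower bound comes from coefficients proportional to $1,2,4,\dots,2^{k-1}$. The ideal actions are then equally spaced and form one cluster. The statistician may estimate the large coefficients very accurately, but cannot profit from this knowledge without inviting lies.

**Corollary 1** *Under the assumptions of Theorem 1:*

*(i) Fix $\alpha>0$. If $s\ge2k$ and $s^24^k\le K^{1-\alpha}$, then $R^*(k,s)$ equals $s^24^k\sigma^2\log K/n$ up to factors that depend only on $\alpha$.*

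*(ii) Under the orthogonal design, if $K\to\infty$ and $s/\log_4K\to\alpha<\infty$, then $R^*(s,s)=\nu^2K^{\min\{\alpha,1\}+o(1)}$. Whenever $s\ge\log_4K$, OLS attains $R^*(s,s)$ up to a universal factor.*

**Proof.** In (i), $s^24^k/4\le H\le s^24^k$. For (ii), use $H=4^s$ and $H\log(1+K/H)\ge(\log2)\min\{H,K\}$. ■

### 4.6 Three Variations

*Coefficient estimators*

Our procedure is nonlinear in the report. Call a procedure a *coefficient estimator* if $a(r)=b\cdot r$, where $b$ is any, possibly randomized, estimator of $\beta$. All penalized regressions have this form. Let $\chi_p$ be the largest absolute value of an entry in the inverse of an invertible $p\times p$ matrix with entries in $\{0,1\}$. Alon and Vu (1997) proved that $\chi_p=p^{(1/2+o(1))p}$.

**Proposition 3** *Let $s\le K/2$. Under either design, every $s$-IC coefficient estimator has $R(\beta)\ge\nu^2\min\{\chi_{s-1}^2,K\}/9$ for some $\beta\in\Theta_s$ with $\|\beta\|\le K\sigma$.*

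For example, let $s=k$ be about $2\log K/\log\log K$. For large $K$, every $s$-IC coefficient estimator has worst-case risk at least $K\nu^2/9$, whereas our procedure attains $K^{o(1)}\nu^2$. Hence no choice of penalty function can substitute for pooling.

*Continuous covariates*

Our construction needs gaps between ideal actions, and continuous covariates leave none. Let $X=[-1,1]^K$, and define $R$ by the uniform distribution on $X$. Take $a(r)$ to be jointly measurable in the report and the data.

**Proposition 4** *For any design with entries in $[-1,1]$, drawn independently of $\beta$ and the noise, every $2$-IC procedure has $R(\beta)\ge(K-1)\nu^2/144$ for some $\beta\in\Theta_2$ with $\|\beta\|\le K\sigma$.*

In particular, when $K\ge n$, exact incentive compatibility rules out uniformly consistent prediction, even if everyone knows that only two variables matter.

*Comment: Deleting cookies*

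Return to binary covariates. Suppose, as in the final comment of Eliaz and Spiegler's analysis, that the agent can turn a $1$ into a $-1$ but not the reverse. Then the exponential price disappears.

**Proposition 5** *Under the orthogonal design, there is a procedure with $L_\beta(x,x)\le L_\beta(r,x)$ for all $\beta\in\Theta_s$ and all $r\le x$, such that $\bar R(\beta)\le Cks^2\nu^2\log K$ for all $\beta\in\Theta_k$.*

The procedure is LASSO, with noise added for each selected variable that the agent reports as absent.

## 5 Conclusion

Variable selection makes an agent who shares the statistician's objective behave like one with a small bias of unknown sign. The appropriate response is to pool types whose ideal actions are linked by short steps. This restores exact incentive compatibility and preserves the logarithmic dependence on the number of variables. Its cost, which no procedure avoids, is exponential in the number of relevant variables.

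Several questions remain open. Our bounds differ by a factor of up to $s^2$ when $s$ is close to $k$, and by a logarithmic factor when $H$ is close to $K$. Our procedure enumerates all small models and, with very small probability, takes extreme actions. It also uses knowledge of the noise distribution and of the design distribution. We do not know whether the same accuracy is attainable in polynomial time, with a tightly bounded action space, or with an unknown distribution of covariates.

## Appendix: Proofs

Let $\mathcal L_u$ be the likelihood ratio of the sample under $\beta+u$ relative to $\beta$. Normality of the noise gives

$$\mathbb E_\beta[\mathcal L_u\mathcal L_{u'}\mid D]=\exp\Big(\sigma^{-2}\sum_{i=1}^n(u\cdot x^i)(u'\cdot x^i)\Big).\tag{2}$$

### Proof of Proposition 1

Fix a set $S$ of $k$ variables that contains those relevant under $\beta$. Write $x=(z,w)$, where $z$ lists the characteristics in $S$, and write $f(z)=\beta\cdot x$. Let $\eta(z)^2$ be the average of $L_\beta(x,x)$ over $w$. The average of $\eta(z)^2$ over $z$ is $R(\beta)$.

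*Step 1: The beliefs.* The hypothesis implies $k,t\le K/2$. We can therefore choose $t$ disjoint blocks of variables outside $S$, each of size $J=\lfloor(K-k)/t\rfloor\ge K/(4t)$. Then

$$\gamma:=te^\lambda/J\le4^{-k}.$$

Let $A$ consist of one uniformly and independently chosen variable from each block. Let $w_A$ be the coefficient vector that agrees with $w$ on $A$ and vanishes elsewhere. Put $\delta=\nu\sqrt\lambda$ and

$$\Lambda_w=\mathbb E_A\,\mathcal L_{\delta w_A}.$$

Note that $\beta+\delta w_A\in\Theta_s$ and $\mathbb E_\beta\Lambda_w=1$.

*Step 2: Opposite beliefs are hard to distinguish.* We show that

$$\mathbb E_\beta\Lambda_w^2\le e^4,\qquad\mathbb E_\beta(\Lambda_w-\Lambda_{-w})^2\le81\cdot4^{-k}.\tag{3}$$

Let $A'$ be an independent copy of $A$. The overlap $O=|A\cap A'|$ is binomial with parameters $t$ and $1/J$. Define $F_\pm=\mathbb E_\beta[\mathcal L_{\delta w_A}\mathcal L_{\pm\delta w_{A'}}]$. We claim that $0\le F_\pm\le e^{\lambda O+3}$, and that $F_+=F_-$ when $O=0$.

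Under the orthogonal design, (2) gives $F_\pm=e^{\pm\lambda O}$, and the claim follows. Under the random design, it gives $F_\pm=(\mathbb E\,e^{\pm\lambda VV'/n})^n$, where $V=w_A\cdot x^1$ and $V'=w_{A'}\cdot x^1$. Here $|\lambda VV'/n|\le\lambda t^2/n\le1$, $\mathbb EVV'=O$, and $\mathbb E(VV')^2\le\mathbb EV^4\le3t^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$F_\pm\le\exp(\lambda O+3\lambda^2t^2/n)\le e^{\lambda O+3}.$$

If $O=0$, then $VV'$ is symmetrically distributed, so $F_+=F_-$. This proves the claim.

Next,

$$\mathbb E\big[e^{\lambda O}\mathbf 1_{O\ge1}\big]\le\sum_{i\ge1}\binom ti\Big(\frac{e^\lambda}J\Big)^i\le e^\gamma-1\le2\gamma .$$

Hence $\mathbb E_\beta\Lambda_w^2=\mathbb EF_+\le e^{3+\gamma}$, and $\mathbb E_\beta(\Lambda_w-\Lambda_{-w})^2=2\mathbb E(F_+-F_-)\le4e^3\gamma$. Since $4e^3<81$, we obtain (3).

*Step 3: Chaining.* With $w$ uniformly distributed, define

$$m^\pm(z)=\mathbb E_w\mathbb E_\beta\big[\Lambda_{\pm w}\,a(z,w)\big].$$

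Applying the Cauchy–Schwarz inequality to $a(z,w)-f(z)$ and using (3), we get

$$|m^+(z)-f(z)|\le e^2\eta(z),\qquad|m^+(z)-m^-(z)|\le9\cdot2^{-k}\eta(z).\tag{4}$$

Suppose $|f(z)-f(z')|<2\Delta$. Under $\beta+\delta w_A$, type $(z,w)$ has ideal action $f(z)+\Delta$, while type $(z',-w)$ has the smaller ideal action $f(z')-\Delta$. Apply Lemma 1 and average over $A$ and $w$. This gives $m^+(z)\ge m^-(z')$. By (4),

$$m^+(z')\le m^+(z)+9\cdot2^{-k}\eta(z').$$

Any two values of $z$ in one cluster are joined by a chain of such steps without repetitions. Summing along the chain, in each direction, shows that their values of $m^+$ differ by at most

$$9\cdot2^{-k}\sum_z\eta(z)\le9\sqrt{R(\beta)}.$$

Choose a representative of each cluster, and let $g(z)$ be the value of $m^+$ at the representative of $z$'s cluster. Then $g$ is constant on clusters and

$$|f(z)-g(z)|\le e^2\eta(z)+9\sqrt{R(\beta)}.$$

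Note that $e^2+9<17$. Taking the root mean square over $z$ gives $\sqrt{Q_\Delta(\beta)}\le17\sqrt{R(\beta)}$. Taking the maximum gives $W_\Delta(\beta)\le17\sqrt{\bar R(\beta)}$. ■

### Proof of Lemma 2

Write $F^\circ(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(B)$, so that $\sum_B\mu_BF(B)=\sum_{|A|\le d}F^\circ(A)$. If $A$ contains some $j\notin S$, the terms with and without $j$ cancel, and $F^\circ(A)=0$. What remains is $\sum_{A\subseteq S}F^\circ(A)$, which equals $F(S)$ by inclusion-exclusion. Finally, $\sum_B|\mu_B|\le\sum_{i\le d}\binom Ki2^i\le(2K+1)^d$. ■

### Proof of Proposition 2

Put $d=2s$ and $\tau=2\nu\sqrt{d+1}$. The constants $c,C$ in this proof do not depend on $C_0$, which is chosen at the end. All auxiliary random variables are independent of each other and of the sample.

*Step 1: Two samples.* Under the random design, split the sample into halves of size $n_0=n/2$. Append to the second half $d$ *decoy* columns of independent uniform signs. Under the orthogonal design, draw $g_0\sim N(0,I_n)$, use the response vectors $y+\sigma g_0$ and $y-\sigma g_0$, and put $n_0=n$. In this case there are no decoys. Either way, we have two independent samples, each with $n_0$ observations and noise variance $2n_0\nu^2$. Denote them by $(D_1,y_1)$ and $(D_2,y_2)$, where $D_2$ excludes the decoys.

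A *small submatrix* of a sample consists of its constant column and at most $d$ other columns, possibly including decoys. There are at most $K^{Cs}$ of them. Call a small submatrix *regular* if its squared singular values lie in $[n_0/2,3n_0/2]$. Let $\mathcal E$ be the event that all small submatrices of both samples are regular. Under the orthogonal design, $\mathcal E$ is certain.

For the random design we use the following fact (Vershynin (2018), Theorem 4.6.1). With probability at least $1-2e^{-v^2}$, all singular values of an $n_0\times p$ matrix of independent uniform signs are within $C(\sqrt p+v)$ of $\sqrt{n_0}$. The fact also applies when one column is constant, because multiplying the rows by independent signs preserves singular values. Take $v=c\sqrt{n_0}$ and apply a union bound. When $n\ge Cs\log K$, this gives

$$\Pr(\mathcal E^c)\le e^{-cn}\le1/2.\tag{5}$$

If all small submatrices of the first sample are regular, let $\hat\beta$ minimize $\|y_1-D_1b\|$ over $b\in\Theta_s$, with ties broken by a fixed rule. Otherwise let $\hat\beta=0$. For $\beta\in\Theta_s$, the error $u=\beta-\hat\beta$ has at most $d$ non-zero entries besides the intercept.

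*Step 2: The menu.* Let $I_l=(a_l-\rho_l,a_l+\rho_l)$ be the components of $U_{\Delta/2}(\hat\beta)$, and let $\rho=\max_l\rho_l$. By (1), $\rho\le2^s\Delta$. Item $l$ of the menu is a lottery with mean $a_l$ and variance $\rho^2-\rho_l^2$. Its loss for an agent with ideal action $\theta$ is

$$\ell_l(\theta)=(\theta-a_l)^2+\rho^2-\rho_l^2 .$$

This is less than $\rho^2$ exactly when $\theta\in I_l$. The intervals are disjoint, so item $l$ is the unique best item throughout $I_l$.

For $\theta\in\mathbb R$, let $l(\theta)$ be the best item, with ties broken by index. Let $\phi(\theta)$ and $\psi(\theta)$ be its first and second moments. Given $\hat\beta$, these functions are bounded. By the optimality of $l(\theta)$,

$$\psi(\theta)-2\theta\phi(\theta)\le\psi(\theta')-2\theta\phi(\theta')\qquad\text{for all }\theta,\theta'.\tag{6}$$

*Step 3: Small regressions.* For each set $B$ of at most $d$ variables, let $D_B$ consist of the second sample's constant column and its columns in $B$. Under the random design, add the first $d-|B|$ decoys. For a report $r$, let $r_B$ be the corresponding vector, with entry $r_j$ for $j\in B$ and entry $1$ for the constant and for each decoy.

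The probability $\pi$ that $D_B$ is regular does not depend on $B$ or $\beta$, and $\pi\ge1/2$ by (5). Draw $g\sim N(0,1)$. If $D_B$ is regular, set $\omega_B=1/\pi$ and

$$\hat u_B=(D_B^\top D_B)^{-1}D_B^\top(y_2-D_2\hat\beta),\qquad v_B(r)=2n_0\nu^2\,r_B^\top(D_B^\top D_B)^{-1}r_B,$$

$$T_B(r)=\hat\beta\cdot r+r_B^\top\hat u_B+g\sqrt{\tau^2-v_B(r)}.$$

Regularity ensures that $v_B(r)\le\tau^2$. If $D_B$ is not regular, set $\omega_B=0$ and $T_B(r)=\hat\beta\cdot r$.

Write $\mathbb E'$ for expectation conditional on the first sample.

**Claim 1** *For every $\beta\in\Theta_s$, every $r$ and every bounded measurable $h$,*

$$\sum_B\mu_B\,\mathbb E'\big[\omega_Bh(T_B(r))\big]=\mathbb E\,h(\beta\cdot r+\zeta'),\qquad\text{where }\zeta'\sim N(0,\tau^2).$$

**Proof.** Let $S=\{j\ge1:u_j\ne0\}$ and $F(B)=\mathbb E'[\omega_Bh(T_B(r))]$. The residual $y_2-D_2\hat\beta$ equals $D_2u$ plus noise. We first check that $F(B)=F(B\cap S)$.

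Under the orthogonal design, $\omega_B=1$ and $T_B(r)$ is conditionally normal, with variance $\tau^2$ and mean $\hat\beta\cdot r+u_0+\sum_{j\in B\cap S}u_jr_j$.

Under the random design, for each $j\in B\setminus S$, multiply column $j$ of $D_B$ by $r_j$ and replace the corresponding entry of $r_B$ by $1$. This leaves $\omega_B$ and $T_B(r)$ unchanged. These columns and the decoys in $D_B$ are now $d-|B\cap S|$ independent columns of uniform signs. They are jointly independent of the residual, of $g$, and of the columns in $S$. Hence $(\omega_B,T_B(r))$ has the same conditional distribution as $(\omega_{B\cap S},T_{B\cap S}(r))$.

By Lemma 2, the sum in the claim equals $F(S)$. The regression on $D_S$ omits no variable that is relevant for the residual. So, given any regular $D_S$, we have $T_S(r)\sim N(\beta\cdot r,\tau^2)$. The factor $1/\pi$ offsets the probability of regularity. ■

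*Step 4: The procedure.* Draw $\zeta\sim N(0,\tau^2)$ and a uniform sign $\xi$. Define

$$\phi_B(r)=\phi(T_B(r)+\zeta)-\phi(\hat\beta\cdot r),\qquad\psi_B(r)=\psi(T_B(r)+\zeta)-\psi(\hat\beta\cdot r),$$

$$\hat m(r)=\phi(\hat\beta\cdot r)+\sum_B\mu_B\omega_B\,\phi_B(r),$$

$$\hat q(r)=\psi(\hat\beta\cdot r)+\sum_B\mu_B\omega_B\big(\psi_B(r)-4\zeta\phi_B(r)\big).$$

We would like $\hat m(r)$ and $\hat q(r)$ to be the first two moments of the action, but the implied variance may be negative. We therefore add a variance that does not depend on the report,

$$G=\max\Big\{0,\ \max_{r\in X}\big(\hat m(r)^2-\hat q(r)\big)\Big\},$$

and take the action

$$a(r)=\hat m(r)+\xi\sqrt{\hat q(r)-\hat m(r)^2+G}.$$

Averaging over $\xi$, the action has mean $\hat m(r)$ and second moment $\hat q(r)+G$. The bounds in Steps 6 and 7 show that all the expectations below are finite for every $\beta\in\Theta_s$.

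*Step 5: Incentive compatibility.* Let $\theta=\beta\cdot x$ and $\theta'=\beta\cdot r$. Let $N=\zeta+\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Apply Claim 1 conditionally on $\zeta$, and use $\mathbb E\zeta=0$. This gives

$$\mathbb E'\hat m(r)=\mathbb E'\phi(\theta'+N),\qquad\mathbb E'\hat q(r)=\mathbb E'\big[\psi(\theta'+N)-4\zeta\phi(\theta'+N)\big].$$

Since $\mathbb E[\zeta\mid N]=N/2$, we may replace $4\zeta$ by $2N$. Therefore

$$\mathbb E'(a(r)-\theta)^2=\theta^2+\mathbb E'G+\mathbb E'\big[\psi(\theta'+N)-2(\theta+N)\phi(\theta'+N)\big].$$

The first two terms do not depend on $r$. By (6), the bracket is minimized at $\theta'=\theta$ for every value of $N$. Hence the procedure is $s$-IC.

*Step 6: A bound on the realized loss.* Let $M$ be the maximum, over all $r$ and $B$, of $|\zeta|$, $|u\cdot r|$ and $|T_B(r)-\hat\beta\cdot r|$. For a report $r$, write $\theta=\beta\cdot r$ and $\hat\theta=\hat\beta\cdot r$. Type $r$'s loss from truth-telling, averaged over $\xi$, is $\hat L(r)+G$, where

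$$\hat L(r)=\hat q(r)-2\theta\hat m(r)+\theta^2=\ell_{l(\hat\theta)}(\theta)+\sum_B\mu_B\omega_B\big(\psi_B(r)-2\theta\phi_B(r)-4\zeta\phi_B(r)\big).$$

Suppose first that $M<\Delta/4$. For every $r$, the points $\hat\theta$, $\theta$ and all the $T_B(r)+\zeta$ lie in the same interval $I_l$. Thus all $\phi_B$ and $\psi_B$ vanish, $G=0$, and $\hat L(r)\le\rho^2$. Moreover, $U_{\Delta/2}(\hat\beta)\subseteq U_\Delta(\beta)$, so $\rho\le W_\Delta(\beta)+\Delta$.

For arbitrary $M$, put $P=\rho+5M$ and $\Gamma=2\sum_B|\mu_B|$. By Lemma 2, $1\le\Gamma\le K^{Cs}$. Each function $\sqrt{\ell_l}$ is 1-Lipschitz, and $\ell_{l(\hat\theta)}(\hat\theta)\le\rho^2$. Hence $\ell_{l(\hat\theta)}(\theta)\le P^2$. For $\tilde\theta=T_B(r)+\zeta$, we likewise have

$$\sqrt{\ell_{l(\tilde\theta)}(\theta)}\le\sqrt{\ell_{l(\tilde\theta)}(\tilde\theta)}+3M\le\sqrt{\ell_{l(\hat\theta)}(\tilde\theta)}+3M\le P.$$

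It follows that $|\phi(\hat\theta)-\theta|\le P$, $|\phi_B(r)|\le2P$ and $|\psi_B(r)-2\theta\phi_B(r)|\le P^2$. Consequently,

$$|\hat m(r)-\theta|\le3\Gamma P,\qquad|\hat L(r)|\le P^2+\Gamma(P^2+8MP)\le4\Gamma P^2 .$$

Since $\hat m(r)^2-\hat q(r)=(\hat m(r)-\theta)^2-\hat L(r)$, we get $G\le13\Gamma^2P^2$ and $\hat L(r)+G\le17\Gamma^2P^2$. If $M\ge\Delta/4$, then $P\le(2^{s+2}+5)M$. Combining the two cases,

$$\bar R(\beta)\le\big(W_\Delta(\beta)+\Delta\big)^2+K^{Cs}\,\mathbb E\big[M^2\mathbf 1_{M\ge\Delta/4}\big].\tag{7}$$

*Step 7: The correction is rarely used.* For each small submatrix of either sample, project that sample's noise vector on its column space, and divide the norm of the projection by $\sqrt{2n_0}\,\nu$. Let $Z$ be the maximum of these numbers, $|g|$ and $|\zeta|/\tau$. Given the design and the decoys, $Z$ is the maximum of at most $K^{Cs}$ norms of standard normal vectors, each of dimension at most $d+1$. Its conditional distribution therefore satisfies $\mathbb Ee^{Z^2/4}\le K^{Cs}2^{(d+1)/2}$. Since $Z^2\le8e^{Z^2/8}$, we have, still conditionally,

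$$\mathbb E\big[Z^2\mathbf 1_{Z\ge z}\big]\le K^{Cs}e^{-z^2/8}\qquad\text{for all }z\ge0.\tag{8}$$

Suppose all small submatrices of the first sample are regular. The inequality $\|y_1-D_1\hat\beta\|\le\|y_1-D_1\beta\|$ implies $\|D_1u\|\le2\sqrt{2n_0}\,\nu Z$, and hence $\|u\|\le4\nu Z$. Also, whenever $D_B$ is regular,

$$\|\hat u_B\|\le\sqrt{2/n_0}\,\|D_2u\|+2\nu Z,\qquad|T_B(r)-\hat\beta\cdot r|\le\sqrt{d+1}\,\|\hat u_B\|+\tau Z.\tag{9}$$

On $\mathcal E$, we have $\|D_2u\|\le\sqrt{3n_0/2}\,\|u\|$, so $\|\hat u_B\|\le9\nu Z$. Together with $|u\cdot r|\le\sqrt{d+1}\,\|u\|$, this gives $M\le6\tau Z$. In particular, $M\ge\Delta/4$ requires $Z\ge C_0\sqrt{s\log K}/84$.

Off $\mathcal E$, we still have $\|u\|\le\|\beta\|+4\nu Z$ and $\|D_2u\|\le\sqrt{n_0(d+1)}\,\|u\|$. So (9) gives $M\le Cs(\|\beta\|+\nu Z)$.

The event $\mathcal E$ depends only on the design and the decoys. By (8), the last term of (7) is thus at most

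$$K^{Cs}\Big[\nu^2K^{-cC_0^2s}+(\nu^2+\|\beta\|^2)\Pr(\mathcal E^c)\Big].$$

Choose $C_0$ large enough for the first part to be at most $\nu^2/2$. The second part is zero under the orthogonal design. Under the random design, (5) bounds it by $\nu^2/2+\|\beta\|^2e^{-cn}$ once $n/(s\log K)$ exceeds a large enough constant. ■

### Proof of Theorem 1

*Upper bounds.* By Proposition 2 and (1), for $\beta\in\Theta_k$ with $\|\beta\|\le K\sigma$,

$$R(\beta)\le\bar R(\beta)\le C_0^2s^24^k\nu^2\log K+\nu^2+\nu^2K^2ne^{-cn}.$$

The last term is absent under the orthogonal design, and is at most $\nu^2$ when $n\ge Cs\log K$. The bound $(K+1)\nu^2$ is attained by OLS.

*Lower bound.* Call a pair of integers $(k',t)$ *feasible* if $1\le k'\le k$ and $1\le t\le s-k'$, and write $h=t^24^{k'}$. Start from $(k,s-k)$ if $k<s$, and from $(k-1,1)$ if $k=s$. This pair is feasible and satisfies $H/4\le h\le H$.

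If $h>K/12$, lower $k'$ or $t$ one unit at a time until $h\le K/12$. This is possible because the pair $(1,1)$ has $h=4\le K/12$. Each step divides $h$ by at most $4$, so in this case we end with $h>K/48$.

Put $\lambda=\log(K/(4h))$, which lies in $[1,\log K]$. The hypotheses of Proposition 1 hold with $k'$ in place of $k$. With $\Delta=t\nu\sqrt\lambda$, let $\beta_j=2^{j-2}\Delta$ for $j=1,\dots,k'$, and let all other coefficients be zero. The ideal actions are equally spaced at distance $\Delta$, so there is a single cluster. Hence

$$Q_\Delta(\beta)=\|\beta\|^2=\frac{(4^{k'}-1)\Delta^2}{12}\ge\frac{h\lambda\nu^2}{16}.$$

Also, $\|\beta\|^2\le h\lambda\nu^2\le K\nu^2$, so the norm bound holds. Proposition 1 gives $R^*(k,s)\ge ch\lambda\nu^2$.

If the pair was not lowered, then $h\ge H/4$ and $\lambda\ge c\log(1+K/h)\ge c\log(1+K/H)$, because $K/h\ge12$. If it was lowered, then $h\lambda\ge K/48\ge H\log(1+K/H)/48$. Since $\bar R\ge R$, the bound also holds for $\bar R$. ■

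### Proof of Proposition 3

For a coefficient estimator, $R(\beta)=\mathbb E_\beta\|b-\beta\|^2$.

We first show that the estimator preserves ties. Let $v\ne0$ have entries in $\{-1,0,1\}$, with $v_0=0$. Suppose that $v$ and $\beta$ together involve at most $s$ variables, and that $\sum_jv_j\beta_j=0$. Then

$$\sum_jv_j\,\mathbb E_\beta b_j=0.\tag{10}$$

Indeed, $2v$ is the difference between two types. By Lemma 1, for $\epsilon>0$ the expectation of $\sum_jv_jb_j$ is non-negative under $\beta+\epsilon v$ and non-positive under $\beta-\epsilon v$. By (2), $\mathbb E_\beta(\mathcal L_{\pm\epsilon v}-1)^2\to0$ as $\epsilon\to0$. Both expectations therefore converge to the one under $\beta$, which proves (10).

Put $p=s-1$ and $\chi=\chi_p\ge1$. Choose a $p\times p$ zero-one matrix $A$ and indices $i,l$ with $|(A^{-1})_{il}|=\chi$. Let $\delta=\nu\min\{1,\sqrt K/\chi\}$. Let $(\beta_1,\dots,\beta_p)^\top=\delta A^{-1}e_l$, with all other coefficients zero. Choose $j>p$ with $\mathbb E_\beta b_j^2\le2R(\beta)/K$, and put $\beta'=\beta+\delta e_j$. Both vectors lie in $\Theta_s$ and have norm at most $\sqrt{sK}\,\nu\le K\sigma$. Write $R=\max\{R(\beta),R(\beta')\}$ and $\bar b=\mathbb E_{\beta'}b$.

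By (10) with $v=e_j$, we have $\mathbb E_\beta b_j=0$. By (2), $\mathbb E_\beta(\mathcal L_{\delta e_j}-1)^2=e^{\delta^2/\nu^2}-1\le2\delta^2/\nu^2$. The Cauchy–Schwarz inequality then gives

$$|\bar b_j|\le2(\delta/\nu)\sqrt{R/K}.$$

Each row of the system $A(\beta'_1,\dots,\beta'_p)^\top=\beta'_je_l$ is a tie. By (10), $\bar b$ satisfies the same system, and hence so does $\bar b-\beta'$. Thus

$$\chi\,|\bar b_j-\delta|=|\bar b_i-\beta'_i|\le\sqrt R .$$

Combining the last two displays,

$$1\le\frac{\sqrt R}{\chi\delta}+\frac{2\sqrt R}{\nu\sqrt K}\le\frac{3\sqrt R}{\nu\min\{\chi,\sqrt K\}}.\qquad■$$

### Proof of Proposition 4

Let $T=\nu\sqrt K\ge4\nu$ and $\beta=Te_1$. We may assume that $R(\beta)$ is finite. With $x$ uniform on $X$, define $\alpha_j=\mathbb E_x[x_ja(x)]$. The functions $\sqrt3x_j$ are orthonormal, so Bessel's inequality gives $3\sum_{j\ge2}\mathbb E_\beta\alpha_j^2\le R(\beta)$.

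Choose $j\ge2$ with $\mathbb E_\beta\alpha_j^2\le R(\beta)/(3(K-1))$, and put $\beta'=\beta+\nu e_j$. Both vectors satisfy the norm bound. By (2), $\mathbb E_\beta\mathcal L_{\nu e_j}^2\le e<3$, so

$$\mathbb E_{\beta'}\alpha_j\le\sqrt{R(\beta)/(K-1)}.\tag{11}$$

If $R(\beta')\ge T^2/128$, we are done, so assume otherwise. By Lemma 1, there is a non-decreasing function $\phi$ with $\mathbb E_{\beta'}a(x)=\phi(\beta'\cdot x)$ for almost every $x$. The types with $\beta'\cdot x\in[T/2,3T/4]$ have measure $1/8$. If $\phi(3T/4)<T/4$, their bias exceeds $T/4$, contrary to our assumption. Hence $\phi(3T/4)\ge T/4$, and likewise $\phi(-3T/4)\le-T/4$.

The mean action conditional on $x_j=y\in(-1,1)$ is

$$g(y)=\frac1{2T}\int_{-T+\nu y}^{T+\nu y}\phi(\theta)\,d\theta .$$

Almost everywhere, $g'(y)=\frac\nu{2T}[\phi(T+\nu y)-\phi(-T+\nu y)]\ge\nu/4$. Therefore $\mathbb E_{\beta'}\alpha_j=\mathbb E[x_jg(x_j)]\ge\nu/12$. By (11), $R(\beta)\ge(K-1)\nu^2/144$. ■

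### Proof of Proposition 5

Let $b\sim N(\beta,\nu^2I)$ be the OLS estimator and $\kappa=\nu\sqrt{2\log K}$. Put $\hat\beta_0=b_0$ and $\hat\beta_j=\operatorname{sign}(b_j)\max\{|b_j|-\kappa,0\}$ for $j\ge1$. With $\xi$ an independent uniform sign, take the action

$$a(r)=\hat\beta\cdot r+2s\kappa\,\xi\sqrt{\#\{j\ge1:\hat\beta_j\ne0,\ r_j=-1\}}.$$

Write $m_j=\mathbb E\hat\beta_j$ and $p_j=\Pr(\hat\beta_j\ne0)$. Then $|m_j-\beta_j|\le\kappa$, and $m_j=0$ when $\beta_j=0$. The bias under truth-telling is therefore at most $s\kappa$ in absolute value. The $\hat\beta_j$ are independent, so the variance of $\hat\beta\cdot r$ does not depend on $r$.

Suppose the agent deletes a set $A$ of characteristics. The variance of the action rises by $4s^2\kappa^2\sum_{j\in A}p_j$. Its mean moves by $-2\sum_{j\in A}m_j$, so the squared bias falls by at most

$$\min\Big\{s^2\kappa^2,\ 4s\kappa\sum_{j\in A}|m_j|\Big\}.$$

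If $|\beta_j|\ge\kappa$ for some $j\in A$, then $p_j\ge1/2$, and the first bound shows that the deviation is unprofitable. Otherwise, we use the following property of a standard normal $g$: for $z\ge0$, the first two moments of $g-z$ conditional on $g>z$ are at most $1$. It implies $|m_j|\le\nu p_j$ for all $j\in A$. Since $\nu\le s\kappa$, the second bound shows that the deviation is unprofitable.

Finally, let $\beta\in\Theta_k$. The squared bias is at most $k^2\kappa^2$. Each irrelevant variable has $p_j\le1/K$ and $\mathbb E\hat\beta_j^2\le\nu^2p_j$. Each other $\hat\beta_j$ is a 1-Lipschitz function of $b_j$, so its variance is at most $\nu^2$. Hence

$$\bar R(\beta)\le k^2\kappa^2+(k+2)\nu^2+4s^2\kappa^2(k+1)\le Cks^2\nu^2\log K.\qquad■$$
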